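# Near a Reference Distribution, Highly Private Mechanisms Are Noisy Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract** Private compressive learning releases a noisy sum of features of the records, called a sketch. We ask how much of differential privacy this one mechanism captures. Suppose that $n$ records are drawn i.i.d. from an unknown distribution within Kullback–Leibler divergence $\kappa/n$ of a known one, on an arbitrary domain. For fixed $\kappa$ and small $\varepsilon$, we show that the output of *every* mechanism with concentrated privacy parameter $\varepsilon$ can be reproduced, to any fixed accuracy in total variation, from a Gaussian sketch of size $O(n\varepsilon^2)$ and privacy parameter $O(\varepsilon)$. For large $\kappa$, in an explicit high-privacy range, the privacy parameter must grow by a factor $\exp(\kappa/2+O(\sqrt\kappa))$ in the worst case, and we determine the limiting error across this transition. With two rounds and $\varepsilon\ge n^{-1/2}$, the reference can be an unknown member of a suitable family, such as separated Gaussian mixtures. Finally, at any point of a $D$-parameter model, a sketch of size $D$ and privacy parameter $\varepsilon(1+O(\varepsilon))$ has at least the Fisher information of the mechanism. The features depend on the mechanism and on the reference, and we make no claim of computational efficiency.

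## 1 Introduction

Compressive learning [9] replaces a dataset by the average of a feature map over its records. Chatalic, Schellekens, Houssiau, de Montjoye, Jacques and Gribonval [5] made this summary differentially private by adding noise calibrated to its exact sensitivity. Their mechanism reads each record once, and partial sums held by different parties can be merged.

The mechanism also looks restrictive. A general private algorithm may iterate, select among exponentially many candidates, or compare records with each other. The authors of [5] close by observing that the value of private sketching depends on how many learning tasks it can be extended to.

We address this question for all tasks at once, by comparing mechanisms directly. Given an arbitrary private algorithm $M$, is there a private sketch from which the output of $M$ can be generated? We work in the setting of local asymptotic statistics, where the distribution $\pi$ of the records satisfies $n\,\mathrm{KL}(\pi\|\nu)\le\kappa$ for a reference $\nu$. This set has no smoothness or parametric structure, and it is infinite-dimensional in general. The answer is positive in the high-privacy regime, at a price that depends on $\kappa$ and the target accuracy but not on $M$, $n$ or the domain.

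**Summary of contributions** Records are i.i.d. throughout, and "$\varepsilon$-private" refers to concentrated privacy (Definition 1), which includes pure $\varepsilon$-differential privacy.

- We prove a **simulation theorem**. For fixed $\kappa$ and accuracy, and small $\varepsilon$, every $\varepsilon$-private mechanism is simulated on the neighborhood of $\nu$ by an $O(\varepsilon)$-private Gaussian sketch of size $O(n\varepsilon^2)$ (Theorem 1).
- We find the **exact price of sketching**. If $\kappa^{3/2}n^{-1/2}\le\varepsilon\le\mu\le\kappa^{-3}$, the worst-case error of the best $\mu$-private sketch is
$$\mathbb P\big[\mathcal N(\kappa,2\kappa)>2\log(\mu/\varepsilon)\big]+O\big(\kappa^{-1/2}\log\kappa\big).$$
The lower bound allows any features and any data-independent additive noise (Theorem 2).
- We treat an **unknown reference** with two rounds, when $\varepsilon\ge n^{-1/2}$ is small and the reference lies in a family that a fixed sketch identifies stably (Theorem 3).
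- We show that **Fisher information** at a given distribution costs only a factor $1+O(\varepsilon)$ in privacy (Theorem 4). Up to the same factor, the Gaussian mechanism of [5] is the best unbiased private estimator of a nonresonant Fourier sketch (Corollary 3).

**Related Work** Noisy sums are known to be nearly optimal for particular problems. Canonne et al. [4] proved this for testing two simple hypotheses, Edmonds, Nikolov and Ullman [8] for linear queries at high accuracy, and Nikolov and Tang [15] for unbiased mean estimation. These are the closest results we know. Each fixes a task, whereas Theorem 1 reproduces the whole output distribution of any mechanism, on a restricted set of input distributions. Wei et al. [18] compare Gaussian noise with other additive noises in high dimension.

Smith [16] and Awan and Cai [1] study private estimators and synthetic data that asymptotically lose nothing in regular parametric models. We make no assumption that $M$ retains the information in the data.

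Normal forms exist in other settings. Local privacy corresponds to statistical queries [11], and turnstile streaming algorithms reduce to linear sketches under suitable conditions [13]. Sums of cryptographic randomized encodings can compute general functions [10], but these are outside the class of sketches considered here.

Several tools are borrowed. Our features are chosen as in active subspace methods [7, 19]. Our decoder resamples the data given a noisy statistic, in the spirit of [1, 2]. Truncating a likelihood ratio at its typical value follows the analysis of importance sampling in [6]. The lower bound uses the averaging over orthogonal directions that is standard in local privacy [8], and Theorem 4 adapts the argument behind Stam's inequality [17].

**Paper outline and reading guide** Section 2 fixes the definitions. Section 3 proves the simulation theorem, and Section 4 shows that it is sharp. Sections 5 and 6 treat unknown references and Fisher information, and can be read independently of Section 4.

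## 2 Sketches and Differential Privacy

A dataset is $\mathcal X=(x_1,\dots,x_n)\in E^n$, with $n$ public. Two datasets are neighbors if they differ by the replacement of one record. All spaces are standard Borel, and $C,c$ denote positive absolute constants.

A mechanism $M$ has output law $Q_{\mathcal X}$ on the input $\mathcal X$, and output law $M\pi^n$ when the records are i.i.d. from $\pi$. We write $\mathrm{TV}$ for total variation and $D_\alpha$ for the Rényi divergence.

### 2.1 Definition and Properties

**Definition 1** (Concentrated privacy [3])**.** *A mechanism is $\varepsilon$-private if $D_\alpha(Q_{\mathcal X}\|Q_{\mathcal X'})\le\alpha\varepsilon^2/2$ for all $\alpha>1$ and all neighbors $\mathcal X,\mathcal X'$.*

This is $(\varepsilon^2/2)$-zCDP. By [3], it is implied by $\varepsilon$-differential privacy ($\varepsilon$-DP), and it implies $(\varepsilon^2/2+\varepsilon\sqrt{2\log(1/\delta)},\delta)$-DP. All these notions are preserved by post-processing and by mixtures. Shuffling the input does not change $M\pi^n$, so we assume that $M$ is invariant under permutations.

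**Lemma 1.** *Let $\varepsilon\le1$, and let $M$ be either $\varepsilon$-private (then set $\delta=0$) or $(\varepsilon,\delta)$-DP. For the output laws $Q,Q'$ of two neighbors, there is $\psi$ with $\|\psi\|_{L^2(Q)}\le2\varepsilon$ such that, for every event $A$,*
$$\Big|Q'(A)-Q(A)-\int_A\psi\,dQ\Big|\le\delta .$$
*In the first case $\psi=dQ'/dQ-1$.*

The proof is in Appendix A. If $\delta\le\varepsilon$, the lemma gives $\mathrm{TV}(Q,Q')\le3\varepsilon$. Coupling the records one by one then yields
$$\mathrm{TV}(M\pi^n,M\pi'^n)\le3\varepsilon n\,\mathrm{TV}(\pi,\pi').\tag{1}$$

### 2.2 Noisy Sketches

**Definition 2** (Sketch)**.** *An additive sketch $S$ of size $m$ releases a feature map $\Phi:E\to\mathbb R^m$ and the vector*
$$Y=\sum_{i=1}^n\Phi(x_i)+\xi,$$
*where $(\Phi,\xi)$ is drawn independently of the data. It is a Gaussian sketch if $\Phi$ is fixed and $\xi\sim\mathcal N(0,\sigma^2I_m)$.*

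A Gaussian sketch is $\mu$-private if $\|\Phi(x)-\Phi(y)\|\le\mu\sigma$ for all $x,y$ [3]. Let $S_1$ denote the same mechanism as $S$, applied to a single record.

**Lemma 2.** *If an additive sketch $S$ is $\mu$-private or $(\mu,\delta)$-DP, then so is $S_1$. Moreover,*
$$\mathrm{TV}(S\pi^n,S\pi'^n)\le n\,\mathrm{TV}(S_1\pi,S_1\pi').$$

*Proof.* For the first claim, fix $n-1$ records and subtract their features. For the second, change the law of one record at a time. Adding the features of the other records is a post-processing of $S_1$. □

### 2.3 Simulation

**Definition 3** (Simulation)**.** *$S$ simulates $M$ on a set $\mathcal P$ of distributions with error $\eta$ if there is a randomized decoder $K$ such that $\mathrm{TV}(KS\pi^n,M\pi^n)\le\eta$ for all $\pi\in\mathcal P$.*

This is a bound on Le Cam's deficiency [12]. For every loss with values in $[0,1]$ that depends on $\pi$ and on the output, the two risks then differ by at most $\eta$. Only the accuracy is restricted to $\mathcal P$. Privacy always holds for all datasets.

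We use the notation
$$\mathcal B_\kappa(\nu)=\{\pi:\ n\,\mathrm{KL}(\pi\|\nu)\le\kappa\},\qquad p(\lambda,\kappa)=\mathbb P[\mathcal N(\kappa,2\kappa)>\lambda].$$
Direct differentiation shows that $p$ is nondecreasing in $\kappa$ when $\lambda\ge0$, and that both of its partial derivatives are $O(\kappa^{-1/2})$ when $\kappa\ge1$.

## 3 Simulating a Private Mechanism with a Sketch

**Theorem 1.** *Let $\kappa\ge1$, $\lambda\ge0$ and $0<\varepsilon\le\mu\le1$, and let $\nu$ be a distribution on $E$. Let $M$ be $\varepsilon$-private (then set $\delta=0$), or $(\varepsilon,\delta)$-DP with $\delta\le\varepsilon$. There is a $\mu$-private Gaussian sketch of size at most $n\mu^2$ that simulates $M$ on $\mathcal B_\kappa(\nu)$ with error at most*
$$p(\lambda,\kappa)+C\kappa\Big(\sqrt\mu+e^{\lambda/4}\sqrt{\varepsilon/\mu}+\delta\sqrt n\Big).\tag{2}$$

Choosing first $\lambda$, then the ratio $\mu/\varepsilon$, and then an upper bound on $\varepsilon$ gives the following.

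**Corollary 1.** *For all $\kappa\ge1$ and $\eta>0$ there are $A,\varepsilon_0>0$, depending on nothing else, such that every $\varepsilon$-private mechanism with $\varepsilon\le\varepsilon_0$ is simulated on $\mathcal B_\kappa(\nu)$, with error $\eta$, by an $A\varepsilon$-private Gaussian sketch of size at most $A^2n\varepsilon^2$.*

The idea is that privacy limits the number of directions in which $M$ can respond strongly to a perturbation of $\nu$. We sketch these directions, and show that neither $M$ nor the sketch can detect the others.

### 3.1 The Influence Features

Let $\mathcal H$ be the $L^2$ space of the pair $(\mathcal X,Z)$, where $\mathcal X\sim\nu^n$ and $Z\sim Q_{\mathcal X}$. Write $\mathcal X^x=(x,x_2,\dots,x_n)$. Let $\psi_x(\mathcal X,\cdot)$ be given by Lemma 1 for $Q=Q_{\mathcal X}$ and $Q'=Q_{\mathcal X^x}$, using jointly measurable versions of the densities. Then $\|\psi_x\|_{\mathcal H}\le2\varepsilon$ for every $x$.

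Norms and inner products of functions on $E$ are those of $L^2(\nu)$. On the subspace $L^2_0(\nu)$ of centered functions, define
$$Bh=\int h(x)\,\psi_x\,d\nu(x)\in\mathcal H .$$

**Lemma 3.** *For every $\beta>0$ there is $\Phi=(\varphi_1,\dots,\varphi_m)$, orthonormal in $L^2_0(\nu)$, such that for all $x,y\in E$*
$$m\le4\varepsilon^2/\beta^2,\qquad\|\Phi(x)\|\le4\varepsilon/\beta,\qquad\|\Phi(x)-\Phi(y)\|\le4\varepsilon/\beta,$$
*and $\|Bh\|\le\beta\|h\|$ whenever $h$ is orthogonal to all the $\varphi_j$.*

*Proof.* The Hilbert–Schmidt norm of $B$ is at most $2\varepsilon$. Take a singular system $B\varphi_j=s_ju_j$ and keep the indices with $s_j>\beta$. There are at most $4\varepsilon^2/\beta^2$ of them. With $\bar\psi=\int\psi_x\,d\nu$, we can define $\varphi_j$ at every point by
$$\varphi_j(x)=\langle u_j,\psi_x-\bar\psi\rangle/s_j .$$
The two pointwise bounds follow from Bessel's inequality. □

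For the rest of the section, set
$$b=\sqrt\mu,\qquad\tau^2=\kappa\Big(\mu+\frac\varepsilon\mu e^{\lambda/2}\Big),\qquad\sigma=\tau\sqrt{n/\kappa},\qquad\beta=\frac{4\varepsilon}{\mu\sigma}.$$
We may assume $b\kappa\le1/4$ and $\tau\le1$, since otherwise (2) exceeds one.

Let $S$ be the Gaussian sketch with the features of Lemma 3 and the noise level $\sigma$. It is $\mu$-private, its size is at most $\mu^2\sigma^2/4\le n\mu^2$, and $\|\Phi(x)\|\le\mu\sigma$.

### 3.2 Reduction to Small Perturbations

**Lemma 4.** *For every $\pi\in\mathcal B_\kappa(\nu)$ there is $h\in L^2_0(\nu)$ with*
$$|h|\le2b,\qquad n\|h\|^2\le2\kappa(1+b/3)\le3\kappa,\qquad\mathrm{TV}\big(\pi,(1+h)\nu\big)\le\frac{3\kappa}{bn}.$$

*Proof.* Write $\pi=(1+g)\nu$. Then $\mathrm{KL}(\pi\|\nu)=\int\ell(g)\,d\nu$, where
$$\ell(g)=(1+g)\log(1+g)-g\ge\frac{g^2}{2(1+|g|/3)} .$$
So $g^2\le2(1+b/3)\ell(g)$ where $|g|\le b$, and $|g|\le3\ell(g)/b$ elsewhere. Let $h$ be $g\mathbf 1_{|g|\le b}$ minus its mean. That mean is at most $\int_{|g|>b}|g|\,d\nu\le3\kappa/(bn)$ in absolute value, and the three bounds follow. □

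Fix $\pi$ and this $h$. Write $h=f+r$, where $f=\langle\theta,\Phi\rangle$ is the orthogonal projection of $h$ on the span of the features. Then
$$\|\theta\|\le\sqrt{3\kappa/n},\qquad\|r\|\le\sqrt{3\kappa/n},\qquad|f|\le\mu\sigma\|\theta\|\le2\mu .$$
For $u\in[0,1]$, put $h_u=f+ur$ and $\pi_u=(1+h_u)\nu$. Since $h_u$ is a convex combination of $f$ and $h$, we have $|h_u|\le2b\le1/2$. Hence $\pi_u$ is a probability distribution.

### 3.3 The Discarded Directions

**Lemma 5.** $\mathrm{TV}(M\pi_0^n,M\pi_1^n)\le p(\lambda,\kappa)+C(\tau+b\kappa+\delta\sqrt{n\kappa})$.

*Proof.* Let $v=n\|h\|^2$, which we may assume positive, and let $w=\lambda-v/2$. Fix a function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,w]$ and to $0$ on $[w+1,\infty)$, with its first three derivatives bounded by $C$.

For an event $A$, let $F(\mathcal X)=Q_{\mathcal X}(A)$. Write $\mathbf E_u$ for expectation under $\pi_u^n$, and set
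$$W_u=\sum_{i=1}^nh(x_i)-n\langle h,h_u\rangle,\qquad G(u)=\mathbf E_u[F\,\chi(W_u)] .$$
The variable $W_u$ is centered under $\pi_u^n$. The cutoff therefore moves with the distribution, and its derivative will cancel.

*Step 1: the mass that is cut off.* The variable $W_u$ is a sum of i.i.d. centered terms. Its variance is $v+O(b\kappa)$, and the third absolute moments of the terms sum to $O(b\kappa)$. Lindeberg's replacement argument, applied to the smooth function $\chi$, gives
$$\mathbf E_u[1-\chi(W_u)]\le p(\lambda,v/2)+Cb\kappa\le p(\lambda,\kappa)+Cb\kappa .$$
Both $\mathbf E_0F-G(0)$ and $\mathbf E_1F-G(1)$ lie between zero and this bound. Hence
$$|\mathbf E_1F-\mathbf E_0F|\le p(\lambda,\kappa)+Cb\kappa+\sup_u|G'(u)|.\tag{3}$$

*Step 2: the derivative.* Let $W_u^-=W_u-h(x_1)$, which does not depend on $x_1$. By symmetry,
$$G'(u)=n\int r(x)\,\mathbf E_u\big[F(\mathcal X^x)\,\chi(W_u^-+h(x))\big]\,d\nu(x)-n\langle h,r\rangle\,\mathbf E_u[F\,\chi'(W_u)] .$$
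Expand
$$\chi(W_u^-+h(x))=\chi(W_u^-)+h(x)\chi'(W_u^-)+O(b|h(x)|).$$
We have $|F(\mathcal X^x)-F(\mathcal X)|\le3\varepsilon\le3b$ and $|\chi'(W_u^-)-\chi'(W_u)|\le Cb$. Also $n\int|hr|\,d\nu\le3\kappa$. The two terms containing $\chi'$ therefore cancel up to $O(b\kappa)$, which leaves
$$G'(u)=n\,\mathbf E_u\Big[\chi(W_u^-)\int r(x)F(\mathcal X^x)\,d\nu(x)\Big]+O(b\kappa).$$

Since $r$ is centered, Lemma 1 shows that the inner integral is within $\delta\|r\|$ of $\int_A(Br)(\mathcal X,z)\,dQ_{\mathcal X}(z)$. This function of $\mathcal X$ has norm at most $\|Br\|\le\beta\|r\|$ in $L^2(\nu^n)$. With $L_u=\prod_i(1+h_u(x_i))$, the Cauchy–Schwarz inequality under $\nu^n$ gives
$$|G'(u)|\le n\beta\|r\|\,\big(\mathbf E_u[L_u\,\chi(W_u^-)^2]\big)^{1/2}+C(b\kappa+\delta\sqrt{n\kappa}).\tag{4}$$

*Step 3: the change of measure.* We have $\chi(W_u^-)^2\le e^{w+2-W_u}$. A second-order expansion gives
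$$\begin{aligned}\log\mathbf E_u[L_ue^{-W_u}]&=n\langle h,h_u\rangle+n\log\int(1+h_u)^2e^{-h}\,d\nu\\&\le n\Big(\|h_u\|^2-\langle h,h_u\rangle+\tfrac12\|h\|^2\Big)+Cb\kappa .\end{aligned}$$
Here $\|h_u\|^2-\langle h,h_u\rangle=(u^2-u)\|r\|^2\le0$. Consequently
$$\mathbf E_u[L_u\,\chi(W_u^-)^2]\le Ce^{w+v/2}=Ce^\lambda .$$
The first term of (4) is thus at most $C\kappa\varepsilon e^{\lambda/2}/(\mu\tau)\le C\tau$. We conclude by (3). □

The means of the features are the same under $\pi_0$ and $\pi_1$. The next lemma shows that the noise hides the difference in their higher moments.

**Lemma 6.** $\mathrm{TV}(S\pi_0^n,S\pi_1^n)\le\tau$.

*Proof.* The density of $\mathcal N(\Phi(x),\sigma^2I)$ with respect to $\mathcal N(0,\sigma^2I)$ has inner product $e^{\langle\Phi(x),\Phi(y)\rangle/\sigma^2}$ with the corresponding density for $y$. Bounding an $L^1$ norm by an $L^2$ norm, we get
$$4\,\mathrm{TV}(S_1\pi_0,S_1\pi_1)^2\le\iint r(x)r(y)\,e^{\langle\Phi(x),\Phi(y)\rangle/\sigma^2}d\nu\,d\nu=\sum_{q\ge0}\frac{\big\|\int r\,\Phi^{\otimes q}\,d\nu\big\|^2}{q!\,\sigma^{2q}} .$$
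The terms $q=0$ and $q=1$ vanish. For $q\ge2$, Bessel's inequality in the first tensor index gives
$$\Big\|\int r\,\Phi^{\otimes q}\,d\nu\Big\|^2\le\int r^2\|\Phi\|^{2(q-1)}d\nu\le\|r\|^2(\mu\sigma)^{2(q-1)} .$$
The sum is therefore at most $\|r\|^2\mu^2/\sigma^2$. By Lemma 2, the required distance is at most $n\|r\|\mu/(2\sigma)\le\kappa\mu/\tau\le\tau$. □

### 3.4 Decoding

For $y\in\mathbb R^m$, let $R(y)$ be the law on $E^n$ whose density with respect to $\nu^n$ is proportional to
$$\exp\Big(-\frac1{2\sigma^2}\Big\|y-\sum_i\Phi(x_i)\Big\|^2\Big).$$
The decoder draws a synthetic dataset from $R(Y)$ and runs $M$ on it. It does not depend on $\pi$.

**Lemma 7.** $\mathrm{TV}(RS\pi_0^n,\pi_0^n)\le\tau+C\mu\sqrt\kappa$.

*Proof.* Let $\tilde\pi$ be the distribution proportional to $e^f\nu$. Completing the square shows that, under $\tilde\pi^n$, the conditional law of the dataset given $Y$ is $R(Y+\sigma^2\theta)$. A draw from $R(Y+\sigma^2\theta)$ therefore has law exactly $\tilde\pi^n$.

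Because of the Gaussian noise, the laws of $Y$ and $Y+\sigma^2\theta$ are within $\sigma\|\theta\|/2\le\tau$ in total variation. Hence $\mathrm{TV}(RS\tilde\pi^n,\tilde\pi^n)\le\tau$.

The densities of $\tilde\pi$ and $\pi_0$ differ by $O(f^2+\|f\|^2)$. So $\chi^2(\tilde\pi\|\pi_0)\le C\mu^2\kappa/n$, and Pinsker's inequality gives $\mathrm{TV}(\tilde\pi^n,\pi_0^n)\le C\mu\sqrt\kappa$. The triangle inequality concludes. □

*Proof of Theorem 1.* By (1) and Lemma 4, replacing $\pi$ with $\pi_1$ changes the output laws of $S$ and of $M$ by at most $9\mu\kappa/b=9b\kappa$. Lemmas 6 and 7 then show that $RS\pi^n$ is within $C(\tau+b\kappa)$ of $\pi_0^n$. Apply $M$ and use Lemma 5 to obtain
$$\mathrm{TV}(MRS\pi^n,M\pi^n)\le p(\lambda,\kappa)+C(\tau+b\kappa+\delta\sqrt{n\kappa}).$$
This is bounded by (2). □

Under symmetry, the construction produces the type of features used in [5].

**Corollary 2.** *In Theorem 1, let $\nu$ be uniform on the torus $(\mathbb R/\mathbb Z)^d$. Suppose that translating all records by $t$ transforms the output of $M$ by a measurable group action of $t$. Then the features can be taken to be $\sqrt2\cos(2\pi\omega^Tx)$ and $\sqrt2\sin(2\pi\omega^Tx)$, for a finite set of frequencies $\omega\in\mathbb Z^d$.*

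*Proof.* The kernel $\langle\psi_x,\psi_y\rangle$ is translation invariant, so $B^*B$ is a convolution by a real even function. Its spectral subspaces are spanned by such pairs. Up to a rotation, the map of Lemma 3 thus agrees almost everywhere with a Fourier feature map. The pointwise bounds extend by continuity. □

## 4 The Exact Price of Sketching

We now show that the first term of (2) is the true worst-case error.

**Theorem 2.** *Let $\kappa\ge2$ and $\kappa^{3/2}n^{-1/2}\le\varepsilon\le\mu\le\kappa^{-3}$. Put $\lambda^*=2\log(\mu/\varepsilon)$.*

1. *For every $\nu$, every $\varepsilon$-private mechanism is simulated on $\mathcal B_\kappa(\nu)$ by a $\mu$-private Gaussian sketch of size at most $n\mu^2$, with error at most $p(\lambda^*,\kappa)+C\kappa^{-1/2}\log\kappa$.*
2. *There are a finite domain, a distribution $\nu$ and an $\varepsilon$-DP mechanism such that every additive sketch that is $\mu$-private or $(\mu,1/n)$-DP has simulation error at least $p(\lambda^*,\kappa)-C\kappa^{-1/2}\log\kappa$ on $\mathcal B_\kappa(\nu)$.*

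The error thus falls from nearly one to nearly zero as $\log(\mu/\varepsilon)$ crosses a window of width $O(\sqrt\kappa)$ around $\kappa/2$.

*Proof.* By adjusting $C$, we may assume that $\kappa$ is large.

For the first claim, apply Theorem 1 with $\lambda=\lambda^*-6\log\kappa$, and use the bound on the derivatives of $p$. If this $\lambda$ is negative, the claimed bound exceeds one.

For the second claim, we may assume $\lambda^*\le2\kappa$, since otherwise the claimed bound is negative. The hard mechanism selects an attribute and then releases a histogram of it.

*The distributions.* Set
$$N=\lceil\kappa^4\mu^2/\varepsilon^2\rceil,\qquad T=\lceil\kappa\rceil,\qquad L=\lfloor n\varepsilon^2/(\kappa T)\rfloor,$$
so that $n\varepsilon^2/(2\kappa)\le LT\le n\varepsilon^2/\kappa$. For each $j\in[N]$, a record contains two signs $y_j,s_j$ and a cell $c_j\in[L]\times[T]$. Let $\nu$ be uniform. The functions
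$$e_{jlt}=\sqrt{LT}\,s_j\mathbf 1\{c_j=(l,t)\}$$
are orthonormal and centered.

Let $\kappa_2=C_1\log\kappa$ for a large absolute constant $C_1$, and let $\kappa_1=\kappa-\kappa_2-1$. With $a=\sqrt{2\kappa_1/n}$ and $a'=\sqrt{\kappa_2/n}$, define
$$\pi_j=(1+ay_j)\nu,\qquad\pi_{jlt}=(1+ay_j)(1+a'e_{jlt})\nu .$$
These are distributions, since $a\le1$ and $a'\sqrt{LT}\le1$. As $n\ge\kappa^9$,
$$n\,\mathrm{KL}(\pi_{jlt}\|\nu)\le n(a^2/2+a^4+a'^2)\le\kappa .$$

*The mechanism.* Let $U_j$ be the sum of the signs $y_j$ over the records. The mechanism selects $\hat\jmath$ with probability proportional to $e^{\varepsilon U_j/8}$, as in [14]. It releases $\hat\jmath$. For each cell, it also releases the sum of $s_{\hat\jmath}$ over the records with $c_{\hat\jmath}$ in that cell, plus Laplace noise of scale $4/\varepsilon$. Each of the two steps is $\varepsilon/2$-DP.

Let $A_{jlt}$ be the event that $\hat\jmath=j$ and that $(l,t)$ has the strictly largest released value among the cells $(l,1),\dots,(l,T)$. For fixed $j,l$, these $T$ events are disjoint.

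*The mechanism finds $A_{jlt}$.* Draw the data from $\pi_{jlt}$, and put $\Lambda=\log(N\kappa)=\lambda^*+O(\log\kappa)$. By Hoeffding's inequality, all $U_{j'}$ with $j'\ne j$ are at most $\sqrt{2n\Lambda}$, except with probability $1/\kappa$. If in addition $U_j\ge\sqrt{2n\Lambda}+8\Lambda/\varepsilon$, then $\hat\jmath=j$ except with probability $1/\kappa$.

The variable $U_j/\sqrt n$ has mean $\sqrt{2\kappa_1}$ and variance $1-a^2$. Moreover,
$$\frac{8\Lambda}{\varepsilon\sqrt n}\le\frac C{\sqrt\kappa},\qquad\sqrt{2\Lambda}-\sqrt{2\kappa_1}\le\frac{\Lambda-\kappa_1}{\sqrt{2\kappa_1}} .$$
The Berry–Esseen theorem gives $\mathbb P[\hat\jmath=j]\ge p(\Lambda,\kappa_1)-C\kappa^{-1/2}$.

Let $\rho=\sqrt{n/(LT)}\ge\sqrt\kappa/\varepsilon$. For the attribute $j$, each signed count has variance at most $\rho^2$. Its mean is $\sqrt{\kappa_2}\,\rho$ in the cell $(l,t)$ and zero elsewhere. By Bernstein's inequality and the Laplace tail bound, a noisy count deviates from its mean by $\sqrt{\kappa_2}\,\rho/2$ or more with probability at most $3e^{-c\kappa_2}$. For large $C_1$, a union bound over $T$ cells costs at most $1/\kappa$. Hence
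$$M\pi_{jlt}^n(A_{jlt})\ge p(\lambda^*,\kappa)-C\kappa^{-1/2}\log\kappa.\tag{5}$$

*A sketch does not.* Let $S$ be as in the statement, with $\delta=0$ or $\delta=1/n$ accordingly. Apply Lemma 1 to $S_1$, comparing each record $x$ with one fixed record. This gives vectors $\psi'_x$ of norm at most $2\mu$. The operator $B'g=\int g(x)\psi'_x\,d\nu$ has Hilbert–Schmidt norm at most $2\mu$.

The functions $g_{jlt}=(1+ay_j)e_{jlt}$ are centered and orthogonal, with squared norm at most $2$. Thus $\sum\|B'g_{jlt}\|^2\le8\mu^2$. By Lemmas 1 and 2,
$$\mathrm{TV}(S\pi_{jlt}^n,S\pi_j^n)\le na'\big(\|B'g_{jlt}\|+2\delta\big).$$
The average of the right-hand side over $(j,l,t)$ is at most
$$\sqrt{\frac{8n\kappa_2\mu^2}{NLT}}+2\sqrt{\frac{\kappa_2}n}\le\frac5\kappa .$$

For any decoder $K$, disjointness shows that $KS\pi_j^n(A_{jlt})$ averages to at most $1/T$. So some triple satisfies $KS\pi_{jlt}^n(A_{jlt})\le6/\kappa$. Comparing with (5) concludes. □

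The proof uses only the two conclusions of Lemma 2. It therefore also covers the feature subsampling mechanisms of [5], whose masks are independent across records and whose privacy guarantees hold for datasets of size one.

## 5 Sketching with an Unknown Reference

In compressive learning, the data is usually compared with an unknown member of a model family $\mathcal M$. We assume that some fixed feature map $\Psi:E\to\mathbb R^D$, with $\|\Psi\|\le1$, identifies this family stably:
$$D_2(\nu\|\nu')\le L_0\,\|\mathbf E_\nu\Psi-\mathbf E_{\nu'}\Psi\|^2\qquad\text{for all }\nu,\nu'\in\mathcal M.\tag{6}$$
This is a lower restricted isometry condition of the kind used in [9].

For example, take the mixtures of $k$ Gaussians with identity covariance, weights bounded below, and bounded, uniformly separated centers. Revealing the component labels bounds $D_2$ by a constant times the squared distance between parameters.

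Conversely, enough Fourier features from a dense sequence of frequencies control that distance, up to relabeling. Otherwise, compactness would give either two distinct mixtures with the same characteristic function, or a nontrivial linear relation between the functions $e^{\mathrm i\omega^Tc_j}$ and $\omega_le^{\mathrm i\omega^Tc_j}$ for distinct centers $c_j$. Both are impossible, so (6) holds for some $D$ and $L_0$.

**Theorem 3.** *Assume (6), and let $\kappa_0,\eta>0$. There are $A,\varepsilon_0>0$, depending only on $L_0,D,\kappa_0,\eta$, with the following property. If $n^{-1/2}\le\varepsilon\le\varepsilon_0$, every $\varepsilon$-private mechanism is simulated on $\bigcup_{\nu\in\mathcal M}\mathcal B_{\kappa_0}(\nu)$, with error $\eta$, by an $A\varepsilon$-private procedure that releases two Gaussian sketches. The features of the second depend on the value of the first, and each record is used at most once.*

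*Proof.* Let $\mu=A\varepsilon$, and let $\gamma\le1/4$ be chosen later. We take $A^2\ge1/\gamma$, and $\varepsilon_0$ small enough that $\gamma n\ge1$. Let $\pi\in\mathcal B_{\kappa_0}(\nu^*)$ with $\nu^*\in\mathcal M$.

*First round.* Release the sketch $Y_0$ of the first $n_0=\lceil\gamma n\rceil$ records, with features $\Psi$ and noise level $2/\mu$. Choose $\hat\nu\in\mathcal M$ minimizing $\|\mathbf E_\nu\Psi-Y_0/n_0\|$ up to $n^{-1/2}$. A fixed countable subfamily suffices for this choice. By Pinsker's inequality and $n\mu^2\ge1/\gamma$,
$$\mathbf E\|Y_0/n_0-\mathbf E_{\nu^*}\Psi\|^2\le\frac{1+4D}{\gamma n}+\frac{2\kappa_0}n .$$
The Donsker–Varadhan inequality gives
$$\mathrm{KL}(\pi\|\hat\nu)\le2\,\mathrm{KL}(\pi\|\nu^*)+D_2(\nu^*\|\hat\nu).$$
With (6), we get $\mathbf E[n\,\mathrm{KL}(\pi\|\hat\nu)]\le C_0/\gamma$, where $C_0\ge1$ depends only on $L_0,D,\kappa_0$. So, except with probability $\sqrt\gamma$, we have $\pi\in\mathcal B_\kappa(\hat\nu)$ for $\kappa=C_0\gamma^{-3/2}$.

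*Second round.* Put $t=4\gamma$ and fill $n$ slots independently. A slot receives a fresh draw from $\hat\nu$ with probability $t$, and an unused record otherwise. The records run out with probability at most $e^{-\gamma n/2}$, in which case we finish with draws from $\hat\nu$. Apply to these slots the sketch and the decoder of Theorem 1 for the reference $\hat\nu$. Each record enters at most one $\mu$-private sketch, so the procedure is $\mu$-private.

Condition on a value of $\hat\nu$ with $\pi\in\mathcal B_\kappa(\hat\nu)$. Up to an error $e^{-\gamma n/2}$, the slots are i.i.d. from $\pi'=(1-t)\pi+t\hat\nu$. This distribution lies in $\mathcal B_\kappa(\hat\nu)$ by convexity, so the output law is within (2) of $M\pi'^n$.

It remains to compare $M\pi'^n$ with $M\pi^n$. With $h$ from Lemma 4, the distributions $\pi$ and $\pi'$ are within $3\kappa/(n\sqrt\mu)$ of $(1+h)\hat\nu$ and $(1+(1-t)h)\hat\nu$ respectively. The $n$-fold products of the last two are within $Ct\sqrt\kappa$ of each other. By (1), the total error is at most
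$$\sqrt\gamma+C\sqrt{C_0}\,\gamma^{1/4}+e^{-\gamma n/2}+p(\lambda,\kappa)+C\kappa\big(\sqrt{A\varepsilon}+e^{\lambda/4}A^{-1/2}\big).$$
Choose $\gamma$, then $\lambda$, then $A$, then $\varepsilon_0$, recalling that $n\ge\varepsilon_0^{-2}$. □

## 6 Fisher Information at Nearly the Same Privacy Level

For infinitesimal perturbations of $\nu$, the constant factor in the privacy parameter can be removed. In this section $M$ is $\varepsilon$-private with $\varepsilon\le1$, and expectations are taken under $\nu^n$. We first sharpen the sensitivity bound for the influence features.

**Lemma 8.** *For all $x,y\in E$, we have $\mathbf E[\psi_x\mid\mathcal X]=0$ and $\|\psi_x-\psi_y\|_{\mathcal H}\le\varepsilon'$, where $\varepsilon'=\varepsilon(1+C\varepsilon)$.*

The proof is in Appendix A. For $h\in L^2_0(\nu)$, put $T_h=\sum_ih(x_i)$ and
$$I_M(h)=\mathbf E\big[(\mathbf E[T_h\mid Z])^2\big].$$
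This is the Fisher information of the output at $\nu$, along a regular model with score $h$.

**Theorem 4.** *For every $\nu$ and every subspace $\mathcal T\subset L^2_0(\nu)$ of finite dimension $D$, there is an $\varepsilon'$-private Gaussian sketch $S$ of size at most $D$ such that $I_S(h)\ge I_M(h)$ for all $h\in\mathcal T$.*

*Proof.* For $h\in\mathcal T$, set
$$r=(I+nB^*B)^{-1}h,\qquad u=nBr,\qquad f=B^*u,$$
so that $h=f+r$. Let $F$ be a square-integrable function of $Z$. By symmetry and the definition of $\psi_x$, we have $\mathbf E[FT_r]=n\,\mathbf E[F\cdot Br]$. Thus $\mathbf E[FT_h]=\mathbf E[F\,(T_f+u)]$.

By Lemma 8, $u$ is orthogonal to every function of $\mathcal X$, and in particular to $T_f$. Taking the supremum over $F$ of norm one gives
$$I_M(h)\le V,\qquad\text{where }V=n\|f\|^2+\|u\|^2 .$$

The map $h\mapsto u$ is linear, so its image $\mathcal U$ has dimension at most $D$. Let $\Phi(x)$ be the projection of $\psi_x-\bar\psi$ on $\mathcal U$, and take $\sigma=1$. This sketch is $\varepsilon'$-private by Lemma 8.

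The statistic $\langle u,Y\rangle=T_f+\langle u,\xi\rangle$ has variance $V$. Its covariance with $T_h$ is
$$n\langle f,h\rangle=n\|f\|^2+n\langle u,Br\rangle=V .$$
By the Cauchy–Schwarz inequality, $I_S(h)\ge V$. □

For unbiased estimation of a mean, Lemma 8 turns the approximate optimality of Gaussian noise proved in [15] into optimality with leading constant one, for quadratic losses.

**Corollary 3.** *Let $\Psi:E\to\mathbb R^D$ be bounded. Suppose that the output $Z$ of $M$ is unbiased for $\mathbf E_\pi\Psi$ under every $\pi$, and has finite variance under $\nu^n$. There is a covariance matrix $\Gamma$ such that $\frac1n\sum_i\Psi(x_i)+\mathcal N(0,\Gamma)$ is $\varepsilon'$-private and*
$$\mathrm{Cov}(Z)\succeq\tfrac1n\mathrm{Cov}_\nu(\Psi)+\Gamma .$$
*If $\Psi(x)=(e^{\mathrm i\omega_j^Tx})_{j\le m}$ on $\mathbb R^d$, with frequencies that are nonresonant in the sense of [5], then $\operatorname{tr}\Gamma\ge8m^2/(n\varepsilon')^2$.*

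*Proof.* Take $\Gamma=\mathbf E\,\mathrm{Cov}(Z\mid\mathcal X)$. Unbiasedness under $(1-t)\nu+t\delta_x$ is a polynomial identity in $t$. Its derivative at zero reads
$$\Psi(x)-\mathbf E_\nu\Psi=n\,\mathbf E[Z\psi_x]=n\,\mathbf E\big[(Z-\mathbf E[Z\mid\mathcal X])\,\psi_x\big].$$
By Lemma 8, $|\langle a,\Psi(x)-\Psi(y)\rangle|\le n\varepsilon'\sqrt{a^T\Gamma a}$ for all $a$. This is the sensitivity condition for $\varepsilon'$-privacy.

The same identity shows that the projection of $\mathbf E[Z\mid\mathcal X]$ on sums of functions of single records is $\frac1n\sum_i\Psi(x_i)$. The covariance inequality follows from the law of total variance.

In the Fourier case, Kronecker's theorem makes the range of $\Psi$ dense in the product of $m$ unit circles in $\mathbb R^{2m}$. So $\Gamma$ is invertible, and $4z^T\Gamma^{-1}z\le(n\varepsilon')^2$ for all $z$ in that product. Averaging over $z$ gives $2\operatorname{tr}\Gamma^{-1}\le(n\varepsilon')^2$. Finally, $\operatorname{tr}\Gamma\cdot\operatorname{tr}\Gamma^{-1}\ge4m^2$. □

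The sensitivity of this Fourier sketch is $2\sqrt m$ [5, Lemma 12]. Calibrated to be $\varepsilon$-private, its Gaussian mechanism adds a total variance of $8m^2/(n\varepsilon)^2$. It is therefore optimal among unbiased estimators up to a factor $1+O(\varepsilon)$, at every distribution.

**Summary** Table 1 collects the comparisons with an arbitrary $\varepsilon$-private mechanism.

| What the sketch reproduces | Conditions | Privacy parameter | Result |
|---|---|---|---|
| At least its Fisher information at $\nu$, in $D$ directions | $\varepsilon\le1$ | $\varepsilon(1+O(\varepsilon))$ | Theorem 4 |
| Its output law on $\mathcal B_\kappa(\nu)$, $\kappa$ fixed | $\varepsilon\le\varepsilon_0$ | $O(\varepsilon)$ | Corollary 1 |
| Its output law on $\mathcal B_\kappa(\nu)$, $\kappa$ large | $\kappa^{3/2}n^{-1/2}\le\varepsilon\le\mu\le\kappa^{-3}$ | $\mu=\varepsilon e^{\kappa/2+O(\sqrt\kappa)}$, sharp | Theorem 2 |
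| Its output law near a family, in two rounds | (6), $n^{-1/2}\le\varepsilon\le\varepsilon_0$ | $O(\varepsilon)$ | Theorem 3 |

Table 1: Records are i.i.d., and output laws are reproduced to a fixed accuracy in total variation.

## 7 Discussion and Perspectives

**Reach of private sketching** For fixed $\kappa$ and small $\varepsilon$, iteration, selection and interaction between records improve on a sketch by at most a constant factor in the privacy parameter, at any fixed accuracy. A lower bound proved for Gaussian sketches on $\mathcal B_\kappa(\nu)$, for a bounded loss, thus transfers to all private mechanisms. As $\kappa$ grows, sketches fall behind. In the range of Theorem 2, one selection followed by one histogram is asymptotically as hard to simulate as any mechanism.

**Limitations** The simulation holds in distribution, and does not reproduce the answer of $M$ on a given dataset. The features require the likelihood ratios of $M$, and the decoder samples from a Gibbs distribution. Neither need be efficient. The simulating sketch satisfies concentrated privacy even when $M$ satisfies pure privacy.

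**Open challenges** We do not know whether pure-DP sketches can simulate all pure-DP mechanisms locally, nor whether Corollary 1 extends to $\varepsilon$ of order one. It would also be useful to identify classes of mechanisms whose influence features can be computed efficiently.

## A Results on Likelihood Ratios

*Proof of Lemma 1.* If $M$ is $\varepsilon$-private, take $\psi=dQ'/dQ-1$. Then
$$\|\psi\|^2=e^{D_2(Q'\|Q)}-1\le e^{\varepsilon^2}-1\le4\varepsilon^2 .$$

If $M$ is $(\varepsilon,\delta)$-DP, let $1+\psi$ be the density with respect to $Q$ of the absolutely continuous part of $Q'$, clipped to $[e^{-\varepsilon},e^\varepsilon]$. Then $|\psi|\le2\varepsilon$, and
$$Q'-(1+\psi)Q=(Q'-e^\varepsilon Q)_+-(e^{-\varepsilon}Q-Q')_+ .$$
Each of the two positive measures on the right has mass at most $\delta$. □

*Proof of Lemma 8.* The first claim holds because $1+\psi_x$ is a probability density with respect to $Q_{\mathcal X}$.

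For the second, fix $\mathcal X$. The datasets $\mathcal X$, $\mathcal X^x$ and $\mathcal X^y$ are pairwise neighbors. Work under $Q=Q_{\mathcal X^y}$, and put $q_1=dQ_{\mathcal X^x}/dQ$ and $q_2=dQ_{\mathcal X}/dQ$.

Definition 1, applied in both directions, gives $\mathbf E_Qq_i^\alpha\le e^{\alpha(\alpha-1)\varepsilon^2/2}$ for all $\alpha\notin[0,1]$. Taking $\alpha=\pm5/\varepsilon$ yields $\mathbf E_Qe^{5|\log q_i|/\varepsilon}\le C$. Since $|e^t-1|\le|t|e^{|t|}$, it follows that $\|q_i^{\pm1}-1\|_{L^4(Q)}\le C\varepsilon$. Therefore
$$\begin{aligned}\int(\psi_x-\psi_y)^2\,dQ_{\mathcal X}=\mathbf E_Q\frac{(q_1-1)^2}{q_2}&\le\|q_1-1\|_2^2+\|q_1-1\|_4^2\,\|q_2^{-1}-1\|_2\\&\le e^{\varepsilon^2}-1+C\varepsilon^3\le\varepsilon^2(1+C\varepsilon).\end{aligned}$$
Averaging over $\mathcal X$ concludes. □
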